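\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.2in]{geometry}

\title{A Hunt--Stein theorem for functional random variables,\\ and maximin tests of distributional equality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{lemmaA}{Lemma}
\renewcommand{\thelemmaA}{A.\arabic{lemmaA}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\H}{\mathcal{H}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\maketitle

\begin{abstract}
Many tests for functional data use only the projections of the observations on one another, that is, their Gram matrix. In finite dimension, Haar averaging shows that this costs nothing when the coordinate system is unknown. An infinite dimensional Hilbert space has no Haar measure on its unitary group, and the tail of a single observation can separate two distributions without error. We prove that the reduction is nevertheless exact. We construct random unitary operators that make two configurations with the same Gram matrix indistinguishable in total variation in the limit. The configurations may have any prescribed subexponential smoothness, and the operators nearly preserve it. This yields a Hunt--Stein theorem for the full unitary group. For every pair of distributions and all sample sizes, the maximin power over its unitary images, among all measurable level $\alpha$ two-sample tests, is attained by a function of the Gram matrix. A given test can be replaced in this way simultaneously for any family of alternatives whose Gram matrices have dominated laws, and this restriction cannot be removed. For rigid motions, interpoint distances attain the maximin power, although the invariance principle fails for translations alone. As applications, we show that ignorance of the basis is asymptotically free against contiguous contaminations that share the symmetries of the null, while a scale difference $\varepsilon$ between Gaussian processes with polynomially decaying eigenvalues needs order $1/\varepsilon$ observations instead of a bounded number.
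\end{abstract}

\section{Introduction}

Let $X_1,\ldots,X_n\sim F$ and $Y_1,\ldots,Y_m\sim G$ be independent observations in an infinite dimensional real separable Hilbert space $\H$, and consider testing $H_0:F=G$. Available methods include Cram\'er--von Mises type tests \citep{HV}, tests on principal component scores \citep{PSG}, ball divergence \citep{Pan} and kernel tests \citep{WD}. \citet{Ban} proposed to compare the two samples along directions drawn from the pooled sample itself. The resulting statistic depends on the data only through their pairwise inner products, so it does not change when a unitary operator is applied to all observations. That article studies the local power of the test, and it points out that efficiency is hard to discuss for functional data because there is no dominating measure. This leaves a basic question. If the statistician has no preferred coordinate system, can some other use of the curves do better than every test based on their projections on one another?

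In $\R^d$ the answer is no, because any test can be averaged over the orthogonal group. The Hunt--Stein theorem extends this argument to amenable locally compact groups acting on dominated models; see \citet[Theorem 8.5.1]{LR}, \citet{Kie} and \citet{BM}. Here the group is not locally compact and the model is not dominated. The unitary group is amenable in the strong operator topology \citep{GM}, but that property concerns uniformly continuous functions on the group. Abstract versions of the theorem \citep[Chapter 8]{LeC} produce generalized procedures, which need not be functions of the maximal invariant.

There is also a statistical reason to doubt the answer. The quadratic variation of one path distinguishes a Wiener process $W$ from $\sigma W$ without error. Such singularities lie behind near perfect classification \citep{DH,BCT,CD} and behind the ``blessing of infinite dimensionality'' in two-sample testing \citep{SPW}. A random rotation of the first $d$ coordinates leaves the singularity intact, however large $d$ is, so the question cannot be settled by truncation. Indeed, we show that the invariance principle is false for the commutative group of translations of $\H$.

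In this article we prove that it is true for the unitary group. Section 2 gives the main construction, a sequence of random unitary operators that replaces Haar measure in total variation and nearly preserves the smoothness of the curves. From it we derive a Hunt--Stein theorem in which only the laws of the Gram matrix need to be dominated, and a counterpart for estimation under bounded loss. We are not aware of an earlier result of this kind for arbitrary measurable procedures. Section 3 treats the two-sample problem with the full nonparametric null. There we determine the maximin power for every pair $(F,G)$, identify the maximin permutation test, and extend the reduction to interpoint distances. We then evaluate the maximin power under a class of contiguous contaminations and under singular Gaussian scale alternatives. Section 4 has two examples that show the limits of the theory, and Section 5 concludes. The proofs are in the Appendix.

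\section{Reduction of functional random variables to inner products}

We regard $z=(z_1,\ldots,z_N)\in\H^N$ as a linear map from $\R^N$ to $\H$. Its Gram matrix is $K(z)=z^*z=(\langle z_i,z_j\rangle)_{i,j}$, an element of the cone $\K_N$ of positive semidefinite matrices. The unitary group $\U$ of $\H$ acts by $Uz=(Uz_1,\ldots,Uz_N)$. If $z$ has law $P$, we write $P^K$ for the law of $K(z)$. A test is a Borel function with values in $[0,1]$, and a \emph{Gram test} is a test of the form $\psi(K(z))$. We write $\tv$ for the total variation distance between laws, with maximum value one.

Fix an orthonormal basis $e_1,e_2,\ldots$, and let $x_{>k}$ denote the part of $x$ beyond the first $k$ coordinates. Call a positive nonincreasing sequence $\tau$ a \emph{rate} if $\tau_k\to0$ and $\tau_{k+1}/\tau_k\to1$. For $0<\theta<1$, put
\[
\H_\tau=\{x\in\H:\|x_{>k}\|=O(\tau_k)\},\qquad
\U_{\tau,\theta}=\{U\in\U: U(\H_\tau)\subset\H_{\tau^\theta}\}.
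\]
For the trigonometric basis and $\tau_k=k^{-s}$, the space $\H_\tau$ consists of the periodic functions of Besov smoothness $s$, and operators in $\U_{\tau,\theta}$ send them to functions of smoothness $\theta s$.

Every probability measure $P$ on $\H^N$ is concentrated on $\H_\tau^N$ for some rate $\tau$. To see this, choose increasing integers $n_i$ with $P(\max_j\|(z_j)_{>n_i}\|>1/i)\le2^{-i}$, set $\tau_k=1/i$ for $n_i\le k<n_{i+1}$ and $\tau_k=1$ for $k<n_1$, and apply the Borel--Cantelli lemma. So the following theorem applies to all distributions.

\begin{thm}\label{haar}
Let $\tau$ be a rate and $0<\theta<1$. There are random unitary operators $U_1,U_2,\ldots$ with values in $\U_{\tau,\theta}$ such that, for every $N$ and all $z,z'\in\H_\tau^N$ with $K(z)=K(z')$,
\[
\tv(U_tz,\,U_tz')\to0\qquad\text{as }t\to\infty .
\]
\end{thm}

The operator $U_t$ writes its output in finite blocks and rotates each block uniformly, so that only the Gram matrices of the blocks are visible. It also keeps a finite dimensional reserve of the input, and releases a random half of the reserve into each block. The randomness of that half hides the tail of the input. One difficulty remains. A reserve of dimension $d$ supplies noise of size $d^{-1/2}$, which for rough curves is smaller than the contribution of the coordinates beyond $d$. We overcome this with an initial step on two scales, which halves the leading coordinates at random and a much larger set of coordinates deterministically.

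\begin{rem}
The limit is needed. If $Ue_1,Ue_2,\ldots$ all had the same law, the series $\sum_i\E\langle Ue_i,e_1\rangle^2=1$ would have equal terms.
\end{rem}

Our Hunt--Stein theorem allows a further observed variable $w$, with values in a standard Borel space $\mathcal W$, on which the group does not act. It may hold responses, labels or covariates.

\begin{thm}\label{hs}
Let $\varphi$ be a test on $\H^N\times\mathcal W$, and let $\mu$ be a $\sigma$-finite measure on $\K_N\times\mathcal W$.
\begin{itemize}
\item[(a)] There is a test $\psi$ on $\K_N\times\mathcal W$ such that
\begin{equation}\label{sandwich}
\inf_{U\in\U}\E_P\,\varphi(Uz,w)\ \le\ \E_P\,\psi(K(z),w)\ \le\ \sup_{U\in\U}\E_P\,\varphi(Uz,w)
\end{equation}
for every law $P$ under which $(K(z),w)$ has a density with respect to $\mu$.
\item[(b)] Given a rate $\tau$ and $0<\theta<1$, there is a test $\psi$ that satisfies \eqref{sandwich}, with $\U_{\tau,\theta}$ in place of $\U$, for all such $P$ concentrated on $\H_\tau^N\times\mathcal W$.
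\end{itemize}
\end{thm}

The laws $P$ and their unitary images may be mutually singular. Any countable family of laws is covered by a suitable $\mu$. In the absence of $w$, Lebesgue measure covers all samples of independent nondegenerate Gaussian elements at once, because each row of the lower triangle of $K(z)$ has a density given the earlier observations. Part (b) says that knowing the smoothness of the curves, up to an arbitrarily small loss in the exponent, does not change the conclusion. Finitely many known directions can be included by placing those coordinates in $w$ and applying the theorem on their orthogonal complement.

Theorem \ref{haar} also applies when the goal is to estimate an element $\eta\in\H$, such as a mean function or a regression slope.

\begin{thm}\label{est}
Let $(z,w,\eta)$ have any law on $\H^N\times\mathcal W\times\H$, and let $\rho:[0,\infty)\to[0,1]$ be continuous and nondecreasing. Then
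\[
\inf_{\hat\eta}\ \sup_{U\in\U}\ \E\,\rho\big(\|\hat\eta(Uz,w)-U\eta\|\big)
=\inf_{c}\ \E\,\rho\Big(\Big\|\sum_{i=1}^Nc_i(K(z),w)\,z_i-\eta\Big\|\Big),
\]
where $\hat\eta:\H^N\times\mathcal W\to\H$ and $c:\K_N\times\mathcal W\to\R^N$ range over all Borel maps.
\end{thm}

The representer theorem of \citet{KW} gives this form for minimizers of penalized criteria. Theorem \ref{est} says that no estimator of another form has a smaller worst case risk.

\section{Power envelope and construction of maximin two-sample tests}

Let $N=n+m$, $z=(X_1,\ldots,X_n,Y_1,\ldots,Y_m)$ and $0<\alpha<1$. A test has \emph{level $\alpha$} if its expectation is at most $\alpha$ whenever $F=G$, with no restriction on the common distribution. Let $\beta_\varphi(F,G)$ be the power of $\varphi$, and let $UF$ be the image of $F$ under $U$. Define the power envelope
\[
\beta^*_{n,m}(F,G)=\sup_{\varphi\text{ of level }\alpha}\ \inf_{U\in\U}\ \beta_\varphi(UF,UG).
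\]
This is the power that can be guaranteed by someone who knows everything about the alternative except the coordinate system.

The null laws of the Gram matrix are not dominated, so Theorem \ref{hs} does not by itself give a test of level $\alpha$. The next theorem does. Let $\mathcal Q$ be the set of mixtures of the laws $F_0^{\otimes N}$, where $F_0$ ranges over all distributions on $\H$.

\begin{thm}\label{main}
\begin{itemize}
\item[(a)] For all $F,G,n,m$, the supremum defining $\beta^*_{n,m}(F,G)$ is attained by a Gram test. With $P=F^{\otimes n}\otimes G^{\otimes m}$,
\[
\beta^*_{n,m}(F,G)=\inf_{s\ge0,\ Q\in\mathcal Q}\big\{s\alpha+(P^K-sQ^K)^+(\K_N)\big\}.
\]
\item[(b)] For every level $\alpha$ test $\varphi$ and every $\sigma$-finite measure $\mu$ on $\K_N$, there is a level $\alpha$ Gram test $\psi$ such that $\E_P\psi(K(z))\ge\inf_{U\in\U}\E_P\varphi(Uz)$ for all laws $P$ on $\H^N$ with $P^K\ll\mu$.
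\end{itemize}
\end{thm}

Part (a) needs no moment, continuity or domination assumption. Part (b) allows arbitrary joint laws, so it also covers $k$-sample and change point alternatives.

\subsection{Permutation tests and tests based on interpoint distances}

Call $\varphi$ a \emph{permutation test} if $\frac1{N!}\sum_\pi\varphi(z^\pi)\le\alpha$ for every $z$, where $z^\pi$ runs over the rearrangements of the pooled sample. In this class the maximin test is explicit. It is the test of \citet{LS}, applied to the Gram matrix.

\begin{cor}\label{perm}
Let $P=F^{\otimes n}\otimes G^{\otimes m}$, let $\bar P$ be its average over all rearrangements, and put $p=dP^K/d\bar P^K$. Let $\psi^*$ be the permutation test that rejects for large values of $p(K(z))$, randomized to have conditional size $\alpha$. Then every permutation test $\varphi$ satisfies
\[
\inf_{U\in\U}\beta_\varphi(UF,UG)\le\beta_{\psi^*}(F,G).
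\]
If $F$ and $G$ are concentrated on $\H_\tau$, the infimum may be restricted to $\U_{\tau,\theta}$.
\end{cor}

Energy tests, radial kernel tests and graph based tests use still less than the Gram matrix. That further reduction is exact when the origin is also unknown.

\begin{thm}\label{rigid}
For all $F,G,n,m$, the supremum over level $\alpha$ tests of $\inf_g\beta_\varphi(gF,gG)$, where $g$ runs over the rigid motions $x\mapsto Ux+h$, is attained by a test that depends only on the distances $\|z_i-z_j\|$.
\end{thm}

\subsection{Local asymptotic behaviour of the envelope}

We first consider the contamination alternatives of \citet{Ban}. Let $\H_F$ be the closed linear span of the support of $F$.

\begin{thm}\label{pitman}
Let $L\ne F$ have a density $\ell\in L_2(F)$ with respect to $F$, and suppose that every unitary operator on $\H_F$ that preserves $F$ also preserves $L$. Let $\delta>0$ and $G_m=(1-\delta/\sqrt m)F+(\delta/\sqrt m)L$. If $n,m\to\infty$ with $n/N\to\lambda\in(0,1)$, then
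\[
\beta^*_{n,m}(F,G_m)\to\Phi\big(\delta\sqrt\lambda\,\|\ell-1\|_{L_2(F)}-\Phi^{-1}(1-\alpha)\big),
\]
where $\Phi$ is the standard normal distribution function. The largest power of any level $\alpha$ test at the single alternative $(F,G_m)$ has the same limit.
\end{thm}

Together with Theorem \ref{main}, this gives Gram tests with full Pitman efficiency against such an alternative. The symmetry condition holds for every $L$ if, for example, $\E\|X\|^2<\infty$, the nonzero eigenvalues of $\E(X\otimes X)$ are simple, and none of the corresponding scores has a symmetric law.

Singular alternatives behave differently. Let $X=\sum_j\sqrt{\lambda_j}\,\xi_je_j$, with all $\lambda_j>0$ and independent standard normal $\xi_j$, and let $Y$ be distributed as $\sigma X$ with $\sigma>1$. If the basis is known, reject when $k^{-1}\sum_{j\le k}\langle x,e_j\rangle^2/\lambda_j$ tends to $1$ for every $x$ in the first sample and to $\sigma^2$ for every $x$ in the second. For $m=n$, this test has power one and size at most $4^{-n}$. So three curves per sample suffice at the $5\%$ level, however close $\sigma$ is to one. The next theorem shows how much of this survives when the basis is unknown.

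\begin{thm}\label{scale}
Let $F$ and $G$ be the laws of $X$ and $\sigma X$ above, where $1<\sigma\le2$ and $c_1j^{-a}\le\lambda_j\le c_2j^{-a}$ for some $a>1$ and $c_1,c_2>0$. There is a constant $C=C(a,c_1,c_2,\alpha)$ such that, for all $n$,
\[
1-\frac{C}{n^2(\sigma-1)^2}\ \le\ \beta^*_{n,n}(F,G)\ \le\ \alpha+Cn(\sigma-1).
\]
The bounds remain valid if $\U$ is replaced by $\U_{\tau,\theta}$, with $\tau_k=k^{-(a-1)/2}$ and any $0<\theta<1$.
\end{thm}

This includes the Wiener process. Among all measurable tests, the detection boundary is $\sigma-1\asymp1/n$. It is faster than the parametric rate, and it is attained by projecting on a fixed fraction of the observations.

\section{Two examples on the limits of the reduction}

In both examples, $n=m=1$ and $\alpha=1/2$.

\vspace{0.1in}\noindent
\textbf{Example 1} Let $F$ be the law of $W=\sum_jj^{-3/4}\xi_je_j$, with independent standard normal $\xi_j$, and let $G$ be the point mass at zero. Let $\Pi_l$ project on the coordinates $2^l<j\le2^{l+1}$. Reject when $\|\Pi_lX\|>\|\Pi_lY\|$ for all large $l$.

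\begin{prop}\label{transl}
This test has level $1/2$, and it has power one against every common translate of $(F,G)$. Every translation invariant test of level $1/2$ has power at most $1/2$ against $(F,G)$.
\end{prop}

So commutativity of the group does not imply the invariance principle in $\H$. Theorem \ref{rigid} holds for a group that contains the translations, because the rotations first destroy the tail information.

\vspace{0.1in}\noindent
\textbf{Example 2} For $\omega\in\Omega=\{0,1\}^{\mathbb N}$, let $r(\omega)=1+\sum_j\omega_j3^{-j}$. Put $d_j(x)=\omega_j$ if $\|x\|=r(\omega)$, and $d_j(x)=0$ if $\|x\|\notin r(\Omega)$. Let $J(x)$ be the least $j\ge1$ with $\|x_{>j}\|^2\le\|x\|^2/2$. Define
\[
\varphi(x,y)=\tfrac12\{1+d_J(x)-d_J(y)\},\qquad J=\max\{J(x),J(y)\}.
\]

\begin{prop}\label{nodom}
This test has level $1/2$, but no Gram test $\psi$ of level $1/2$ satisfies $\beta_\psi(F,G)\ge\inf_U\beta_\varphi(UF,UG)$ for all pairs $(F,G)$ simultaneously.
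\end{prop}

Hence the measure $\mu$ cannot be removed from Theorem \ref{main}(b). The category argument in the proof follows an idea of \citet{Bla}.

\section{Discussion and conclusion}

We have shown that, when the coordinate system is unknown, the projections of functional observations on one another contain everything needed to attain the maximin power of a two-sample test. This holds for every pair of distributions and at every sample size. It also gives a way around the lack of a dominating measure on $\H$. An upper bound on power computed from the finite dimensional law of the Gram matrix is valid for all measurable tests, in the worst case over coordinate systems.

The maximin tests depend on the alternative, and they are benchmarks rather than practical procedures. We do not claim that the statistic of \citet{Ban}, or any other fixed statistic, attains the envelope. Prior knowledge that ties all the eigenfunctions to the time axis, such as local stationarity, lies outside our results and can make tail statistics useful. It would be interesting to know which closed subgroups of rigid motions obey the invariance principle, and whether Theorem \ref{haar} holds with $\theta=1$.

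\begin{thebibliography}{99}\small
\bibitem[Banerjee(2023)]{Ban} Banerjee, B. (2023). Testing distributional equality for functional random variables. arXiv:2303.10973.
\bibitem[Berrendero et~al.(2018)]{BCT} Berrendero, J. R., Cuevas, A. and Torrecilla, J. L. (2018). On the use of reproducing kernel Hilbert spaces in functional classification. \emph{J. Amer. Statist. Assoc.}, 113:1210--1218.
\bibitem[Blackwell(1980)]{Bla} Blackwell, D. (1980). There are no Borel SPLIFs. \emph{Ann. Probab.}, 8:1189--1190.
\bibitem[Bondar and Milnes(1981)]{BM} Bondar, J. V. and Milnes, P. (1981). Amenability: a survey for statistical applications of Hunt--Stein and related conditions on groups. \emph{Z. Wahrsch. Verw. Gebiete}, 57:103--128.
\bibitem[Cuesta-Albertos and Dutta(2016)]{CD} Cuesta-Albertos, J. A. and Dutta, S. (2016). On perfect classification and clustering for Gaussian processes. arXiv:1602.04941.
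\bibitem[Delaigle and Hall(2012)]{DH} Delaigle, A. and Hall, P. (2012). Achieving near perfect classification for functional data. \emph{J. R. Stat. Soc. B}, 74:267--286.
\bibitem[Dovbysh and Sudakov(1982)]{DS} Dovbysh, L. N. and Sudakov, V. N. (1982). Gram--de Finetti matrices. \emph{Zap. Nauchn. Sem. LOMI}, 119:77--86.
\bibitem[Gromov and Milman(1983)]{GM} Gromov, M. and Milman, V. D. (1983). A topological application of the isoperimetric inequality. \emph{Amer. J. Math.}, 105:843--854.
\bibitem[Halko et~al.(2011)]{HMT} Halko, N., Martinsson, P.-G. and Tropp, J. A. (2011). Finding structure with randomness. \emph{SIAM Rev.}, 53:217--288.
\bibitem[Hall and Van Keilegom(2007)]{HV} Hall, P. and Van Keilegom, I. (2007). Two-sample tests in functional data analysis starting from discrete data. \emph{Statist. Sinica}, 17:1511--1531.
\bibitem[Kiefer(1957)]{Kie} Kiefer, J. (1957). Invariance, minimax sequential estimation, and continuous time processes. \emph{Ann. Math. Statist.}, 28:573--601.
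\bibitem[Kimeldorf and Wahba(1971)]{KW} Kimeldorf, G. and Wahba, G. (1971). Some results on Tchebycheffian spline functions. \emph{J. Math. Anal. Appl.}, 33:82--95.
\bibitem[Krafft and Witting(1967)]{KrW} Krafft, O. and Witting, H. (1967). Optimale Tests und ung\"unstigste Verteilungen. \emph{Z. Wahrsch. Verw. Gebiete}, 7:289--302.
\bibitem[Le Cam(1986)]{LeC} Le Cam, L. (1986). \emph{Asymptotic Methods in Statistical Decision Theory}. Springer.
\bibitem[Lehmann and Romano(2005)]{LR} Lehmann, E. L. and Romano, J. P. (2005). \emph{Testing Statistical Hypotheses}, 3rd ed. Springer.
\bibitem[Lehmann and Stein(1949)]{LS} Lehmann, E. L. and Stein, C. (1949). On the theory of some non-parametric hypotheses. \emph{Ann. Math. Statist.}, 20:28--45.
\bibitem[Muirhead(1982)]{Mui} Muirhead, R. J. (1982). \emph{Aspects of Multivariate Statistical Theory}. Wiley.
\bibitem[Nualart(2006)]{Nua} Nualart, D. (2006). \emph{The Malliavin Calculus and Related Topics}, 2nd ed. Springer.
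\bibitem[Pan et~al.(2018)]{Pan} Pan, W., Tian, Y., Wang, X. and Zhang, H. (2018). Ball divergence: nonparametric two sample test. \emph{Ann. Statist.}, 46:1109--1137.
\bibitem[Panchenko(2010)]{Pch} Panchenko, D. (2010). On the Dovbysh--Sudakov representation result. \emph{Electron. Commun. Probab.}, 15:330--338.
\bibitem[Pomann et~al.(2016)]{PSG} Pomann, G.-M., Staicu, A.-M. and Ghosh, S. (2016). A two-sample distribution-free test for functional data with application to a diffusion tensor imaging study of multiple sclerosis. \emph{J. R. Stat. Soc. C}, 65:395--414.
\bibitem[Santoro et~al.(2025)]{SPW} Santoro, L. V., Waghmare, K. G. and Panaretos, V. M. (2025). Kernel embeddings and the separation of measure phenomenon. arXiv:2505.04613.
\bibitem[Wynne and Duncan(2022)]{WD} Wynne, G. and Duncan, A. B. (2022). A kernel two-sample test for functional data. \emph{J. Mach. Learn. Res.}, 23(73):1--51.
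\end{thebibliography}

\appendix
\section*{Appendix}

For matrices and tuples, $\|\cdot\|$ is the operator norm and $\|\cdot\|_2$ is the Hilbert--Schmidt norm. A \emph{frame} is an orthonormal $N$-tuple, and $\e=(e_1,\ldots,e_N)$. We write $x_A$ for the coordinates of $x$ with indices in $A$. By polar decomposition, every $N$-tuple $z$ in an inner product space of dimension at least $N$ can be written as $vK(z)^{1/2}$ with a frame $v$ in that space.

\begin{lemmaA}\label{beta}
Let $d\ge2N+6$ be even, and let $B_d$ be the Gram matrix of the first $d/2$ coordinates of a uniformly distributed frame in $\R^d$.
\begin{itemize}
\item[(a)] The law of $B_d$ is invariant under orthogonal conjugation, and $\E B_d^{-1}=\kappa_dI$ with $\kappa_d=(d-N-1)/(d/2-N-1)$.
\item[(b)] There is a constant $C_d$, depending only on $d$, such that $\tv(AB_dA+\Delta,B_d)\le C_d(\|A-I\|+\|\Delta\|)$ for all symmetric $A$ and $\Delta$.
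\item[(c)] If $N$ is fixed, $A_t$ and $\Delta_t$ are symmetric, $A_t\to I$ and $\sqrt t\,\Delta_t\to0$, then
\[
\tv\big(\tfrac12I+A_t(B_{2t}-\tfrac12I)A_t+\Delta_t,\ B_{2t}\big)\to0 .
\]
\end{itemize}
\end{lemmaA}

\begin{proof}[\bf Proof]
A uniform frame is $\Xi(\Xi^*\Xi)^{-1/2}$ for a standard Gaussian matrix $\Xi$. So $B_d$ is distributed as $(W_1+W_2)^{-1/2}W_1(W_1+W_2)^{-1/2}$, where $W_1,W_2$ are independent standard Wishart matrices with $d/2$ degrees of freedom. This is the matrix beta law \citep[Section 3.3]{Mui}. Its density on $\{0<B<I\}$ is proportional to
\[
\det\{B(I-B)\}^{(d/2-N-1)/2}.
\]

(a) Invariance is clear, so $\E B_d^{-1}$ is a multiple of $I$. Its trace is $N+\E\tr(W_1^{-1}W_2)=N+N(d/2)/(d/2-N-1)$.

(b) The exponent is at least one. So the density, extended by zero, is Lipschitz with compact support on the space of symmetric matrices. A change of variables gives the bound when $\|A-I\|+\|\Delta\|$ is small, and otherwise we use $\tv\le1$. Finally, take the largest constant over the finitely many admissible $N$.

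(c) The density of $\Gamma_t=\sqrt t(2B_{2t}-I)$ is proportional to $\det(I-g^2/t)^{(t-N-1)/2}$ on $\{\|g\|<\sqrt t\}$. This function tends to $\exp(-\tr g^2/2)$, and it is at most $\exp(-\tr g^2/4)$ for $t\ge2N+2$. Hence $\Gamma_t$ converges in total variation to a nondegenerate Gaussian symmetric matrix $\Gamma$. The distance in question is at most
\[
2\tv(\Gamma_t,\Gamma)+\tv(A_t\Gamma A_t+2\sqrt t\Delta_t,\ \Gamma),
\]
which tends to zero.
\end{proof}

The next lemma is a duality of the type studied by \citet{KrW}. What needs proof is that there is no duality gap for our undominated null. Let $\Psi_\alpha$ be the set of Gram tests of level $\alpha$.

\begin{lemmaA}\label{dual}
Let $\nu$ be a probability measure on $\K_N$. The image of $\Psi_\alpha$ in $L_\infty(\nu)$ is convex and weak$^*$ compact, and
\[
\max_{\psi\in\Psi_\alpha}\int\psi\,d\nu=\inf_{s\ge0,\ Q\in\mathcal Q}\{s\alpha+(\nu-sQ^K)^+(\K_N)\}.
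\]
\end{lemmaA}

\begin{proof}[\bf Proof]
Convexity is clear. If $\psi_i\in\Psi_\alpha$ converge in $L_2(\nu)$, pass to a subsequence that converges almost everywhere. Its pointwise lower limit lies in $\Psi_\alpha$ by Fatou's lemma. So the image is closed, convex and bounded in $L_2(\nu)$, and hence weakly compact. On $[0,1]$-valued functions this topology agrees with the weak$^*$ topology.

The inequality ``$\le$'' follows from $\int\psi\,d\nu\le s\alpha+\int\psi\,d(\nu-sQ^K)$.

For the converse, fix $R$. Let $\K^R$ be the compact set of matrices in $\K_N$ with diagonal entries at most $R^2$, and let $\nu_R$ be the restriction of $\nu$ to it. Let $\mathcal C$ be the weak closure of the set of laws $Q^K$, where $Q$ is a mixture of i.i.d.\ laws on the closed ball of radius $R$. Then $\mathcal C$ is convex and weakly compact.

We claim that every $q\in\mathcal C$ is a limit in total variation of laws $Q^K$ with $Q\in\mathcal Q$. Extend the approximating samples to infinite exchangeable sequences, and take a subsequential weak limit of their bounded infinite Gram arrays. The limit is a symmetric positive semidefinite array, its law is invariant under simultaneous permutations of rows and columns, and its $N\times N$ corner has law $q$. By the theorem of \citet{DS} \citep[see also][]{Pch}, such an array is distributed as $(\langle h_i,h_j\rangle+a_i\mathbf 1\{i=j\})_{i,j}$, where the pairs $(h_i,a_i)\in\H\times[0,\infty)$ are conditionally i.i.d.\ given a random probability measure. Let $I_1,I_2,\ldots$ be independent and uniform on $\{1,\ldots,M\}$, and put $z_i=(h_i,\sqrt{a_i}\,e_{I_i})\in\H\oplus\H\cong\H$. The law of $(z_1,\ldots,z_N)$ is in $\mathcal Q$. Its Gram matrix equals the corner unless two of the $I_i$ coincide, which has probability at most $N^2/M$. This proves the claim.

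Let $v_R$ be the supremum of $\int\psi\,d\nu_R$ over continuous $\psi:\K^R\to[0,1]$ with $\max_{q\in\mathcal C}\int\psi\,dq\le\alpha$. Such a function, extended by zero, belongs to $\Psi_\alpha$, because an i.i.d.\ sample conditioned to lie in the ball is again i.i.d. The constraint is convex, and it holds strictly at $\psi=0$. So there is a Lagrange multiplier $s\ge0$ with
\[
v_R=\sup_\psi\ \min_{q\in\mathcal C}\Big\{s\alpha+\int\psi\,d(\nu_R-sq)\Big\}
=s\alpha+\min_{q\in\mathcal C}(\nu_R-sq)^+(\K^R).
\]
Here $\psi$ ranges over all continuous $[0,1]$-valued functions, and the second equality is Sion's minimax theorem. By the claim, $v_R$ is at least the infimum in the lemma minus $\nu(\K_N\setminus\K^R)$. Let $R\to\infty$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{haar}]
Fix $b$ with $2^{-1/\theta}<b<1/2$. Given $t$, choose an even $d\ge2t+8$ with $\tau_d\le1/t$. For an integer $l$, let
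\[
k_j=\min\{k:\tau_k^2\le b^{\,j+l}\},\qquad j\ge0 .
\]
Since $\tau_{k+1}/\tau_k\to1$, we have $\tau_{k_j}^2/b^{j+l}\to1$ and $k_j-k_{j-1}\to\infty$ as $j+l\to\infty$. Choose $l$ so large that $k_0\ge2d$, that $k_j-k_{j-1}\ge d$ for all $j\ge1$, and that $C_db^l\le1/t$.

\emph{Step 1: the construction.} We define a reserve $c_j\in\R^d$ and an output $u_j$, both linear in $x\in\H$. All the random orthogonal matrices below are independent and Haar distributed.

Let $O_0\in O(2t)$, and split $O_0x_{[1,2t]}=(a_0',a_0'')$ into two vectors in $\R^t$. Let $J=(2t,d+t]$ and $J'=(d+t,2d]$, which both contain $d-t$ indices. Put
\[
c_0=\Big(a_0',\ \frac{x_J+x_{J'}}{\sqrt2}\Big),\qquad
u_0=\Big(a_0'',\ \frac{x_J-x_{J'}}{\sqrt2},\ x_{(2d,k_0]}\Big).
\]
For $j\ge1$, let $O_j\in O(d)$, and split $O_jc_{j-1}=(a_j',a_j'')$ into two vectors in $\R^{d/2}$. Split the next input block as $x_{(k_{j-1},k_j]}=(f_j',f_j'')$ with $f_j'\in\R^{d/2}$. Put
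\[
c_j=(a_j',f_j'),\qquad u_j=(a_j'',f_j'').
\]
Finally, let $R_j$ be a random orthogonal matrix of the same dimension as $u_j$. Define $U_tx$ to be the vector with coordinates $(R_0u_0,R_1u_1,\ldots)$.

\emph{Step 2: $U_t\in\U_{\tau,\theta}$ almost surely.} The map $x_{[1,k_j]}\mapsto(R_0u_0,\ldots,R_ju_j,c_j)$ is an orthogonal transformation of $\R^{k_j}$. In particular $\|c_j\|\le\|x\|$. The range of $U_t$ contains every finitely supported vector, as we see by inverting this map with $c_j=0$ and taking $x_{>k_j}=0$.

Let $\Pi$ project on the first $d/2$ coordinates of $\R^d$. Put $M_{j,i}=\Pi O_j\cdots\Pi O_{i+1}$ and $M_{j,j}=I$. Then
\[
c_j=M_{j,0}c_0+\sum_{i=1}^jM_{j,i}(0,f_i'),\qquad \E\|M_{j,i}\|_2^2=d\,2^{i-j}.
\]
So $\sum_j\sum_{i\le j}(j+1)^{-4}2^{j-i}\|M_{j,i}\|_2^2$ has finite expectation. On an event of probability one, which does not depend on $x$, it follows that $\|M_{j,i}\|\le C(j+1)^22^{(i-j)/2}$ for all $i\le j$, with a finite random $C$. We set $U_t=I$ off this event.

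If $x\in\H_\tau$, then $\|f_i'\|=O(b^{i/2})$. Since $2b<1$ and $b^\theta>1/2$,
\[
\|c_j\|=O\big((j+1)^22^{-j/2}\big)=O(b^{\theta j/2}).
\]
As $\H_\tau$ is dense and $\|c_j\|\le\|x\|$, we get $c_j\to0$ for every $x\in\H$. Hence $U_t$ is an isometry with dense range, so it is unitary. For $x\in\H_\tau$ and $k_j\le k<k_{j+1}$,
\[
\|(U_tx)_{>k}\|^2\le\|(U_tx)_{>k_j-d}\|^2=\|c_j\|^2+\|x_{>k_j}\|^2=O(b^{\theta j})=O(\tau_k^{2\theta}),
\]
where the last step uses $\tau_k^2>b^{j+1+l}$. Thus $U_t\in\U_{\tau,\theta}$.

\emph{Step 3: reduction to a Markov chain.} The set $\H_\tau$ is an infinite dimensional linear space. So each $z\in\H_\tau^N$ equals $vK(z)^{1/2}$ for a frame $v\in\H_\tau^N$. It therefore suffices to show that $\tv(U_tv,U_t\e)\to0$ for every such frame. Take $t\ge N+3$, apply the construction to each vector of $v$, and put
\[
T_j=K(v_{>k_j}),\qquad S_j=K(c_j)+T_j .
\]
Then $K(u_0)=I-S_0$ and $K(u_j)=S_{j-1}-S_j$. Given all the $O_j$, the blocks $R_ju_j$ are independent, and the law of $R_ju_j$ depends only on $K(u_j)$. Hence $U_tv$ is obtained from $(S_j)_{j\ge0}$ by a Markov kernel that does not depend on $v$. It remains to compare $(S_j)$ with the sequence $(S_j^\circ)$ that belongs to $\e$.

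Given the past, $K(a_j')$ is distributed as $K(c_{j-1})^{1/2}B_dK(c_{j-1})^{1/2}$. So $(S_j)$ is a Markov chain whose $j$th transition is
\begin{equation}\label{step}
S\ \mapsto\ (S-T_{j-1})^{1/2}B_d(S-T_{j-1})^{1/2}+T_{j-1}' .
\end{equation}
Here $T_{j-1}'=K(f_j')+T_j$ is deterministic and $0\le T_{j-1}'\le T_{j-1}$. The chain $(S_j^\circ)$ starts from $B_{2t}$ and has transition $S\mapsto S^{1/2}B_dS^{1/2}$.

\emph{Step 4: the initial laws.} Let $A_t=K(v_{[1,2t]})^{1/2}$, so that $A_t\to I$. In distribution,
\[
S_0=A_tB_{2t}A_t+\tfrac12K(v_J+v_{J'})+T_0 .
\]
Since $K(v_J)=I-A_t^2-K(v_{>d+t})$, this equals $\frac12I+A_t(B_{2t}-\frac12I)A_t+\Delta_t$, where
\[
\Delta_t=\tfrac12\big\{v_J^*v_{J'}+v_{J'}^*v_J+K(v_{J'})-K(v_{>d+t})\big\}+T_0 .
\]
This matrix is deterministic, and $\|\Delta_t\|\le3\|v_{>d}\|=O(\tau_d)=O(1/t)$. Lemma \ref{beta}(c) gives $\tv(S_0,S_0^\circ)\to0$.

\emph{Step 5: the transitions.} Let $S\ge T_{j-1}$ be positive definite, and multiply both transitions from $S$ on each side by $S^{-1/2}$. The second becomes $B_d$. By polar decomposition and the invariance in Lemma \ref{beta}(a), the transition \eqref{step} becomes, in law, $AB_dA+\Delta$ with
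\[
A=(I-S^{-1/2}T_{j-1}S^{-1/2})^{1/2},\qquad \Delta=S^{-1/2}T_{j-1}'S^{-1/2}.
\]
Both $\|A-I\|$ and $\|\Delta\|$ are at most $\|S^{-1}\|\|T_{j-1}\|$. By Lemma \ref{beta}(b), the two transitions are within $2C_d\tr(S^{-1})\|T_{j-1}\|$ of each other in total variation.

Couple the chains maximally at each step for as long as they agree. Lemma \ref{beta}(a) gives $\E\tr\{(S_j^\circ)^{-1}\}=N\kappa_{2t}\kappa_d^{\,j}$. Also $\|T_j\|\le C_vb^{j+l}$, where $C_v=\sup_k\|v_{>k}\|^2/\tau_k^2$. So the probability that the chains ever differ is at most
\[
\tv(S_0,S_0^\circ)+2NC_v\,\kappa_{2t}\,C_db^l\sum_{j\ge0}(\kappa_db)^j .
\]
As $t\to\infty$, both $\kappa_{2t}$ and $\kappa_d$ tend to $2$. Since $2b<1$ and $C_db^l\le1/t$, the bound tends to zero.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{hs}]
(b) Take the operators of Theorem \ref{haar}, and put $\psi_t(K,w)=\E\varphi(U_t\e K^{1/2},w)$. For all $z\in\H_\tau^N$ and all $w$,
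\[
\E\varphi(U_tz,w)-\psi_t(K(z),w)\to0 .
\]
By dominated convergence, the same holds after integration with respect to $P$. By Fubini's theorem, $\E_P\E\varphi(U_tz,w)$ lies between the infimum and the supremum of $\E_P\varphi(Uz,w)$ over $\U_{\tau,\theta}$. Any weak$^*$ cluster point of $(\psi_t)$ in $L_\infty(\mu)$ therefore has the required property.

(a) For each $P$, the tests that satisfy \eqref{sandwich} form a weak$^*$ compact subset of $L_\infty(\mu)$. Finitely many laws are concentrated on a common set $\H_\tau^N\times\mathcal W$, as we see by choosing $\tau$ for their average. By (b), these compact sets have the finite intersection property, so their intersection is not empty.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{est}]
The inequality ``$\le$'' holds because the risk of $z\,c(K(z),w)$ does not depend on $U$. For the converse, write
\[
\hat\eta(z,w)=z\,c(z,w)+r(z,w)\,u(z,w),
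\]
where $r\ge0$ and $u$ is zero or a unit vector orthogonal to the span of $z$. The coefficients $c$ can be chosen Borel by using the Moore--Penrose inverse of $K(z)$. Choose $\tau$ so that $(z,\eta)\in\H_\tau^{N+1}$ almost surely, and fix such a value of $(z,w,\eta)$.

Let $\eta^\perp$ be the component of $\eta$ orthogonal to the span of $z$, and put
\[
\epsilon_t=\langle u(U_tz,w),U_t\eta\rangle=\langle u(U_tz,w),U_t\eta^\perp\rangle .
\]
Choose $\eta_1,\ldots,\eta_M\in\H_\tau$ of norm $\|\eta^\perp\|$, orthogonal to each other and to the span of $z$. Each tuple $(z,\eta_i)$ has the same Gram matrix as $(z,\eta^\perp)$. Theorem \ref{haar} and Bessel's inequality give
\[
\E\epsilon_t^2=\frac1M\sum_{i=1}^M\E\langle u(U_tz,w),U_t\eta_i\rangle^2+o(1)\le\frac{\|\eta\|^2}M+o(1).
\]
Since $M$ is arbitrary, $\epsilon_t\to0$ in probability. Because $r^2-2r\epsilon_t\ge-\epsilon_t^2$,
\[
\|\hat\eta(U_tz,w)-U_t\eta\|^2\ge\|z\,c(U_tz,w)-\eta\|^2-\epsilon_t^2 .
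\]
The function $\rho$ is uniformly continuous. Another application of Theorem \ref{haar} now gives
\[
\E\rho\big(\|\hat\eta(U_tz,w)-U_t\eta\|\big)\ge\E\rho\big(\|z\,c(U_t\e K(z)^{1/2},w)-\eta\|\big)-o(1).
\]
Integrate over $(z,w,\eta)$, using dominated convergence. For each fixed value of $U_t$, the coefficients on the right are a Borel function of $(K(z),w)$. Fubini's theorem completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{main}]
Let $\varphi$ have level $\alpha$, and put $b(P)=\inf_U\E_P\varphi(Uz)$ for any law $P$. For $Q\in\mathcal Q$, we have $\E_Q\varphi(Uz)\le\alpha$ for all $U$. Theorem \ref{hs}(a) with $\mu=P^K+Q^K$ gives a test $\psi$ with $\E_P\psi\ge b(P)$ and $\E_Q\psi\le\alpha$. Hence $b(P)\le s\alpha+(P^K-sQ^K)^+(\K_N)$ for every $s\ge0$. By Lemma \ref{dual},
\begin{equation}\label{single}
b(P)\le\max_{\psi\in\Psi_\alpha}\E_P\psi .
\end{equation}
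The power of a Gram test does not depend on $U$, so \eqref{single} and Lemma \ref{dual} prove (a).

For (b), we may take $\mu$ to be a probability measure. Let $P_1,\ldots,P_r$ satisfy $P_i^K\ll\mu$, and let $p$ be a probability vector. Applying \eqref{single} to $\sum_ip_iP_i$ and using the concavity of $b$, we get
\[
\max_{\psi\in\Psi_\alpha}\sum_ip_i\{\E_{P_i}\psi-b(P_i)\}\ge0 .
\]
By Lemma \ref{dual}, the vectors $(\E_{P_i}\psi-b(P_i))_{i\le r}$ form a compact convex subset of $\R^r$. The display shows that this set cannot be strictly separated from the nonnegative orthant, so it meets the orthant. Thus the weak$^*$ compact sets $\{\psi\in\Psi_\alpha:\E_P\psi\ge b(P)\}$ have the finite intersection property, and (b) follows.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{perm}]
Let $\psi$ be given by Theorem \ref{hs} with $\mu=\bar P^K$, using part (b) for the last assertion. Let $A=\{K:\frac1{N!}\sum_\pi\psi(K^\pi)>\alpha\}$, where $K(z)^\pi=K(z^\pi)$. If $\mu(A)>0$, then $Q=\bar P(\,\cdot\mid K(z)\in A)$ is exchangeable. This gives $\E_Q\psi>\alpha\ge\sup_U\E_Q\varphi(Uz)$, contrary to \eqref{sandwich}. So $\mu(A)=0$. Now
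\[
\E_P\psi=\int\frac1{N!}\sum_\pi\psi(K^\pi)\,p(K^\pi)\,d\mu(K).
\]
For each $K\notin A$, the Neyman--Pearson lemma bounds the integrand by its value for $\psi^*$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{rigid}]
Let $\gamma_t$ be a standard Gaussian vector in the span of $e_1,\ldots,e_t$, and write $z+h$ for $(z_i+h)_{i\le N}$. We claim that if $z$ and $z'$ have the same distances, then
\begin{equation}\label{shift}
\tv\big(K(z+t\gamma_t),\,K(z'+t\gamma_t)\big)\to0 .
\end{equation}
Write $z-z_1=vA$, where $v$ is a frame and $A=K(z-z_1)^{1/2}$ depends only on the distances. Then $K(z+t\gamma_t)$ is a function of $A$, $t$ and
\[
\big(v^*(\gamma_t+z_1/t),\ \|\gamma_t+z_1/t\|^2\big).
\]
Absorbing the first $t$ coordinates of $z_1/t$ into $\gamma_t$ costs at most $\|z_1\|/t$ in total variation. The pair then has the law of $(A_t\xi+o(1),\ \|\xi\|^2+\chi^2_{t-N}+o(1))$. Here $A_t=K(v_{[1,t]})^{1/2}\to I$, the vector $\xi$ is standard normal in $\R^N$ and independent of $\chi^2_{t-N}$, and the $o(1)$ terms are deterministic. A bounded shift changes the law of $\chi^2_{t-N}$ by $o(1)$ in total variation. Conditioning on $\xi$, we find that the pair is within $o(1)$ of $(\xi,\chi^2_{t-N})$. This proves \eqref{shift}.

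Let $\varphi$ have level $\alpha$, and put $b=\inf_g\beta_\varphi(gF,gG)$. Let $P=F^{\otimes n}\otimes G^{\otimes m}$, and let $P_t$ be the law of $z+t\gamma_t$ for $z\sim P$. The family $(P_t)$ is countable. So Theorem \ref{main}(b) gives $\psi\in\Psi_\alpha$ with $\E_{P_t}\psi\ge b$ for all $t$. Each test $\varphi_t(z)=\E\psi(K(z+t\gamma_t))$ has level $\alpha$ and power at least $b$ at $P$. The test $\tilde\varphi_t(z)=\varphi_t(\e K(z-z_1)^{1/2})$ depends only on the distances, and $\tilde\varphi_t-\varphi_t\to0$ pointwise by \eqref{shift}.

By weak compactness in $L_2(P)$ and Mazur's lemma, there are convex combinations $\varphi_t'$ of $\{\tilde\varphi_s:s\ge t\}$ that converge $P$-almost everywhere. The test $\liminf_t\varphi_t'$ depends only on the distances and has power at least $b$. It has level $\alpha$ by Fatou's lemma. The same passage to a lower limit, applied to a maximizing sequence of such tests, shows that the supremum is attained.
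\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{pitman}]
Let $F_0=(nF+mG_m)/N$ and $s^2=\delta^2\lambda\|\ell-1\|^2_{L_2(F)}$. All three laws have $F$-densities of the form $1+O(N^{-1/2})(\ell-1)$. The usual second order expansion shows that the log likelihood ratio of $F^{\otimes n}\otimes G_m^{\otimes m}$ to $F_0^{\otimes N}$ converges under the latter to $N(-s^2/2,s^2)$. By the Neyman--Pearson lemma, no sequence of level $\alpha$ tests exceeds the stated limit at $(F,G_m)$. It remains to approach this limit uniformly in $U$.

We first show that if $V_n\in\U$ and $V_nF\Rightarrow F$, then a subsequence converges strongly on $\H_F$ to a unitary operator $V$ on $\H_F$ that preserves $F$. Let $x$ be in the support of $F$, and let $\epsilon>0$. By tightness, there is a compact set whose $V_nF$-measure exceeds $1-F\{y:\|y-x\|<\epsilon\}$ for all $n$. Each $V_nx$ lies within $\epsilon$ of this set. So $\{V_nx\}$ is relatively compact, and a diagonal argument gives an isometric limit $V$ on $\H_F$ with $VF=F$. Comparing supports gives $V\H_F=\H_F$. Along the subsequence, we also have $V_n^{-1}\to V^{-1}$ strongly on $\H_F$.

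Fix a bounded continuous function $g$ with $\mathrm{Var}_F(g)>0$, and set aside $k=\lfloor\sqrt n\rfloor$ observations of the first sample. From a fixed countable strongly dense subset of $\U$, take the first $\hat U$ that minimizes, to within $1/k$, the bounded Lipschitz distance between $\hat UF$ and their empirical law. On the remaining observations, use the one-sided permutation test for the difference of the sample means of $g(\hat U^{-1}\,\cdot\,)$. This test has level $\alpha$.

Let $(U^{(n)})$ be any sequence in $\U$. Represent the data as images under $U^{(n)}$ of samples from $F$ and $G_m$, with the $k$ reserved observations taken from one fixed i.i.d.\ sequence. Put $V_n=(U^{(n)})^{-1}\hat U$. The bounded Lipschitz distance is unitarily invariant, so the convergence of empirical measures gives $V_nF\Rightarrow F$ almost surely. Condition on the reserved sequence. The scores are $g\circ V_n^{-1}$, evaluated at the unrotated data. Along a further subsequence of any subsequence, they converge boundedly on $\H_F$ to $g\circ V^{-1}$, where $V$ preserves both $F$ and $L$. The ordinary and permutation central limit theorems for bounded scores show that the power converges to
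\[
\Phi\Big(\delta\sqrt\lambda\ \frac{\int g(\ell-1)\,dF}{\sqrt{\mathrm{Var}_F(g)}}-\Phi^{-1}(1-\alpha)\Big).
\]
Since $(U^{(n)})$ was arbitrary, this is a lower bound for $\liminf\beta^*_{n,m}(F,G_m)$. Now let $g\to\ell-1$ in $L_2(F)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{scale}]
\emph{Lower bound.} Let $q=\lceil\log_2(1/\alpha)\rceil$ and $k=\lfloor n/(3q)\rfloor$. By enlarging $C$, we may assume that $k\ge1$. Form $q$ disjoint groups, each with $3k$ observations from the first sample and $2k$ from the second. In each group, use $k$ observations of the first sample as directions, and let $u(x)\in\R^k$ collect the inner products of $x$ with them. Let $W_X$ and $W_Y$ be the sums of $u(x)u(x)^*$ over the other $2k$ observations of each sample. Reject if $\det W_Y>\det W_X$ in every group. By symmetry and independence, this Gram test has size at most $2^{-q}\le\alpha$.

Under the alternative, $u(X)$ is almost surely a nondegenerate centred Gaussian vector given the directions. By Bartlett's decomposition, $\log\det W_Y-\log\det W_X=2k\log\sigma+Z-Z'$, where $Z,Z'$ are independent copies of a sum $\sum_{i=k+1}^{2k}\log\chi_i^2$ of independent terms. We have $\mathrm{Var}(\log\chi_i^2)\le4/i$ for $i\ge2$, so $\mathrm{Var}(Z)\le4$. By Chebyshev's inequality, the test accepts with probability at most $2q/(k\log\sigma)^2$.

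\emph{Upper bound.} The strong law of large numbers and summation by parts give $X\in\H_\tau$ almost surely. By Theorem \ref{hs}(b), it suffices to show that the laws of the Gram matrix under $(F,F)$ and $(F,G)$ are within $Cn(\sigma-1)$ in total variation. These are the laws of $K=\sum_j\lambda_j\zeta_j\zeta_j^*$ and $DKD$, where the $\zeta_j$ are independent standard normal vectors in $\R^N$ and $D=\mathrm{diag}(I_n,\sigma I_n)$.

Let $r=4N$, and write $K=K_1+M+T$ according as $j\le r$, $r<j\le2r$ or $j>2r$. Replacing $D\zeta_j$ by $\zeta_j$ for $j\le2r$ costs at most $C\sqrt{rn}\,(\sigma-1)$, by Pinsker's inequality. It remains to compare $M+DTD$ with $M+T$. We have $\|DTD-T\|_2\le3(\sigma-1)\|T\|_2$ and
\[
\E\|T\|_2^2=N\Big(\sum_{j>2r}\lambda_j\Big)^2+N(N+1)\sum_{j>2r}\lambda_j^2\le CN^3\lambda_r^2 .
\]
After conditioning on $K_1$ and $T$, it is therefore enough to prove that, for every fixed symmetric $S$,
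\begin{equation}\label{wish}
\tv(M+S,M)\le C\|S\|_2/(\lambda_r\sqrt r).
\end{equation}

Rescale so that $\lambda_r=1$. Then $M=\Xi\Lambda\Xi^*$, where $\Xi$ is an $N\times r$ standard Gaussian matrix and $\Lambda$ is diagonal with entries between two positive constants. The derivative of $M$ along the vector field $V(\Xi)=\frac12SM^{-1}\Xi$ equals $S$. The derivative of $V$ in a direction $H$ is
\[
\nabla V[H]=\tfrac12SM^{-1}H-\tfrac12SM^{-1}(H\Lambda\Xi^*+\Xi\Lambda H^*)M^{-1}\Xi .
\]
Let $s$ be the least singular value of $\Xi$. Then $\|M^{-1}\|\le Cs^{-2}$, $\|M^{-1}\Xi\|\le Cs^{-1}$ and $\|\Xi^*M^{-1}\Xi\|\le C$. The maps $H\mapsto AHB$ and $H\mapsto AH^*B$ have Hilbert--Schmidt norm $\|A\|_2\|B\|_2$. Hence
\[
\|V\|_2\le C\|S\|_2s^{-1},\qquad \|\nabla V\|_2\le C\|S\|_2\sqrt r\,s^{-2}.
\]
For $x\ge1$, the event $s^{-1}\ge xe\sqrt r/(r-N+1)$ has probability at most $x^{-(r-N+1)}$ \citep[Proposition 10.4]{HMT}. So $\E s^{-4}\le Cr^{-2}$. The field $V$ is smooth off an algebraic set of codimension at least two, and these bounds place it in the Gaussian Sobolev space $W^{1,2}$. Its Gaussian divergence satisfies
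\[
\E(\operatorname{div}_\gamma V)^2\le\E\|V\|_2^2+\E\|\nabla V\|_2^2\le C\|S\|_2^2/r
\]
\citep[Proposition 1.3.1]{Nua}. Integration by parts gives $|\E\,\partial_Sf(M)|\le C\|f\|_\infty\|S\|_2/\sqrt r$ for smooth compactly supported $f$. Apply this to $f(\cdot+xS)$ and integrate over $0\le x\le1$ to obtain \eqref{wish}.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{transl}]
Under the null, $(X,Y)$ is exchangeable, so the test rejects with probability at most $1/2$. If $X=h+W$ and $Y=h$, then
\[
\|\Pi_lX\|^2-\|\Pi_lY\|^2=\|\Pi_lW\|^2+2\langle h,\Pi_lW\rangle .
\]
This has mean of exact order $2^{-l/2}$ and variance $O(2^{-3l/2})$. It is nonpositive with probability $O(2^{-l/2})$, so the power is one by the Borel--Cantelli lemma. A translation invariant test is a function of $X-Y$. This difference has the same law under $(F,G)$ as under the null with common law that of $W/\sqrt2$.
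\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{nodom}]
The level is $1/2$ because $\varphi(x,y)+\varphi(y,x)=1$. Suppose that $\psi$ exists, and put $g(\omega,\omega')=\psi(\mathrm{diag}(r(\omega)^2,r(\omega')^2))$. For a law $\nu$ on $\Omega$ and a set $A$ of $M$ basis vectors, let $\nu_A$ be the law of $r(\omega)u$, where $\omega\sim\nu$ and $u$ is independent and uniform on $A$. Taking $F=G=\nu_A$ and letting $M\to\infty$ gives
\begin{equation}\label{lev}
\int g\,d(\nu\otimes\nu)\le1/2\qquad\text{for every }\nu .
\end{equation}

Now suppose that $\omega_j\to1$ in $\nu$-probability and $\omega_j'\to0$ in $\nu'$-probability. Take $F=\nu_A$ and $G=\nu'_{A'}$, with disjoint sets $A,A'$ of size $M$. For any $U$, we have $\sum_{u\in A}\|(Uu)_{[1,j]}\|^2\le j$. So under $(UF,UG)$, the index $J$ is at most $j$ with probability at most $2j/M$, and it is independent of $(\omega,\omega')$. Hence $\inf_U\beta_\varphi(UF,UG)\to1$ as $M\to\infty$. The Gram matrix is diagonal, and its law does not depend on $M$. Therefore
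\begin{equation}\label{pow}
g=1\qquad(\nu\otimes\nu')\text{-almost surely, for all such }\nu,\nu' .
\end{equation}

We use a standard fact. Suppose that $B\subset\Omega^2$ is comeagre in a cylinder that fixes finitely many initial coordinates. Then the remaining coordinates split into consecutive finite intervals $I_1,I_2,\ldots$, and there is a point $(\bar\omega,\bar\omega')$ of the cylinder, such that $B$ contains every point of the cylinder that agrees with $(\bar\omega,\bar\omega')$ on infinitely many $I_k$. To see this, take decreasing relatively open dense sets whose intersection lies in $B$. Then choose $I_k$ and a pattern on it that forces membership of the $k$th set, whatever the finitely many earlier free coordinates are.

Suppose that $\{g<1\}$ is comeagre in some cylinder. Group the corresponding intervals into successive batches of sizes $1,2,3,\ldots$. Let $\omega$ equal $\bar\omega$ on the fixed coordinates and on one uniformly chosen interval of each batch, and let it equal $1$ elsewhere. Define $\omega'$ in the same way from $\bar\omega'$ and $0$, making all choices independently. Then $\omega_j\to1$ and $\omega_j'\to0$ in probability. By the second Borel--Cantelli lemma, the two choices coincide in infinitely many batches. So $g<1$ almost surely, contrary to \eqref{pow}.

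Borel sets have the Baire property, so $\{g=1\}$ must be comeagre in $\Omega^2$. Apply the fact to this set. Let $\nu$ copy $\bar\omega$ or $\bar\omega'$ on each interval, according to independent fair coins. Then $g=1$ almost surely under $\nu\otimes\nu$, contrary to \eqref{lev}.
\end{proof}

\end{document}
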